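\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\vecr}{vec}
\DeclareMathOperator{\re}{Re}

\title{A short proof of the small-gain theorem for 2-contraction\\ of two interconnected systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the small-gain conditions of Angeli, Martini, Innocenti and Tesi for $2$-contraction of two systems in feedback. The hypothesis is that the three components of the second additive compound equation have $\mathcal{L}_2$ gains, certified by linear matrix inequalities, whose loop gain is less than one. For linear systems, we evaluate these inequalities at an eigenvector and construct no Lyapunov function for the interconnection. For nonlinear systems, we add the inequalities once, with weights given explicitly by the gains. All four theorems of the original paper are recovered under their original hypotheses. An example illustrates the resulting contraction metric.
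\end{abstract}

\section{Introduction}
Ever since Lyapunov, linearization has been used to draw conclusions about nonlinear dynamics. Contraction theory~\cite{ls} does so over a whole region, by asking for a metric in which all solutions of the variational equation shrink. Muldowney~\cite{muldowney} showed that shrinking areas, instead of lengths, is enough to exclude periodic orbits in suitable domains. This property is compatible with multistability and is governed by the second additive compound of the Jacobian. It is now called $2$-contraction~\cite{wkm}.

For interconnected systems, one would like to check such a property module by module. Ordinary stability can be treated in this way by small-gain arguments~\cite{zames} or by adding storage functions~\cite{willems,mh}. Contraction of higher order was studied for cascades in~\cite{series} and for Lurie systems in~\cite{lurie}.

Angeli, Martini, Innocenti and Tesi~\cite{amit} treated a general feedback loop of two systems.\footnote{A journal version is~\cite{amitj}. All theorem numbers and comparisons in this note refer to the arXiv text~\cite{amit}.} They split the compound equation into three components, assign gains to them through Linear Matrix Inequalities (LMIs), and prove two linear and two nonlinear small-gain theorems. Their proofs insert a block-diagonal matrix with undetermined multipliers into the full Lyapunov inequality. The resulting $3\times3$ block matrix is bounded in stages and permuted, and the multipliers are then tuned. A different ansatz is used for each of their two conditions.

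Two later papers are closely related. In~\cite{large}, the same authors treat networks by means of integral gain estimates, truncation in time and a Neumann series. That argument proves convergence but does not supply a contraction metric. Ofir, Bullo and Margaliot~\cite{obm} obtain a different criterion, stated in matrix measures, from block Kronecker products, hierarchic norms and a stability test for Metzler matrices.

The present note proves the four theorems of~\cite{amit} from one block matrix product and three scalar inequalities. In the linear case, the LMIs force the components $\delta_1,\delta_{12},\delta_2$ of any eigenvector with eigenvalue in the closed right half-plane to satisfy
\[
|\delta_{12}|^2\le \eta_1^2|\delta_1|^2+\eta_2^2|\delta_2|^2\le(\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2)\,|\delta_{12}|^2=:\rho^2|\delta_{12}|^2 ,
\]
where $\gamma_i,\eta_i$ are the gains and $|\delta_i|\le\gamma_i|\delta_{12}|$. Hence there is no such eigenvector when $\rho<1$. In the nonlinear case a metric has to be exhibited. Once the gains are taken positive, it is obtained by adding the three LMIs with weights $\eta_1^2,\rho,\eta_2^2$. No multiplier has to be tuned, and we use no Kronecker calculus, Perron--Frobenius theory or earlier small-gain theorem.

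The contribution is this simplification, and its ingredients have known origins. The three-component splitting, which we derive again, and the block-diagonal shape of the metric are from~\cite{amit}. Testing an LMI on a complex mode is the easy direction of the Kalman--Yakubovich--Popov lemma~\cite{rantzer}, and comparing the blocks of an eigenvector is the idea behind block Gershgorin theorems~\cite{fv}. The chain displayed above is a static counterpart of the signal estimates in~\cite{zames,large}. Our weights form a left Perron vector of the gain matrix, a standard choice for sums of storage functions (see~\cite{diw,kawan}), which here has a closed form.

Section~2 derives the splitting. Sections~3 and~4 state the linear and nonlinear results, Section~5 works out an example, and Section~6 concludes. The two theorems are proved in the Appendix.

\section{Setting and preliminary results}
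Consider first a linear feedback interconnection
\begin{equation}\label{lin}
\begin{bmatrix}\dot x_1\\ \dot x_2\end{bmatrix}=A\begin{bmatrix}x_1\\x_2\end{bmatrix},\qquad
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},
\end{equation}
with $x_i\in\mathbb{R}^{n_i}$, $n_i\ge2$ and $n=n_1+n_2$. Let $M^{(2)}$ denote the matrix of $2\times2$ minors of $M$, in lexicographic order. The second additive compound of $A$ is $A^{[2]}=\frac{d}{dt}(I+tA)^{(2)}|_{t=0}$. We write $|\cdot|$ for the Euclidean norm. The column $\vecr Y$ lists the entries of a matrix $Y$ row by row. For skew-symmetric $X$, the column $\vec X$ lists the entries above the diagonal in the same way.

Every vector $\delta$ of length $\binom n2$ equals $\vec X$ for a unique skew-symmetric $X$. Partitioning $X$ like $A$ sorts the coordinates of $\delta$ into three groups:
\[
X=\begin{bmatrix}X_1&Y\\-Y^T&X_2\end{bmatrix},\qquad
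\delta_1=\vec X_1,\qquad \delta_{12}=\vecr Y,\qquad \delta_2=\vec X_2 .
\]
The coupling matrices $B_i,G_i$ and the Kronecker sum $K=A_{11}\oplus A_{22}$ are defined by their action:
\begin{equation}\label{maps}
\begin{gathered}
B_1\delta_{12}=\overrightarrow{YA_{12}^T-A_{12}Y^T},\qquad
B_2\delta_{12}=\overrightarrow{A_{21}Y-Y^TA_{21}^T},\\
G_1\delta_1=\vecr(X_1A_{21}^T),\qquad
G_2\delta_2=\vecr(A_{12}X_2),\qquad
K\delta_{12}=\vecr(A_{11}Y+YA_{22}^T).
\end{gathered}
\end{equation}

\begin{prop}\label{split}
For every real or complex $\delta$, the three components of $A^{[2]}\delta$ are
\begin{equation}\label{modular}
(A^{[2]}\delta)_i=A_{ii}^{[2]}\delta_i+B_i\delta_{12}\quad(i=1,2),\qquad
(A^{[2]}\delta)_{12}=K\delta_{12}+G_1\delta_1+G_2\delta_2 .
\end{equation}
\end{prop}
\begin{proof}
Skew-symmetry gives $(MXM^T)_{ij}=\sum_{k<l}(m_{ik}m_{jl}-m_{il}m_{jk})x_{kl}$, that is, $\overrightarrow{MXM^T}=M^{(2)}\vec X$. Putting $M=I+tA$ and differentiating at $t=0$ yields $A^{[2]}\vec X=\overrightarrow{AX+XA^T}$, in any dimension. The $(1,1)$, $(2,2)$ and $(1,2)$ blocks of $AX+XA^T$ are
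\begin{gather*}
(A_{11}X_1+X_1A_{11}^T)+(YA_{12}^T-A_{12}Y^T),\qquad
(A_{22}X_2+X_2A_{22}^T)+(A_{21}Y-Y^TA_{21}^T),\\
(A_{11}Y+YA_{22}^T)+X_1A_{21}^T+A_{12}X_2 .
\end{gather*}
This is (\ref{modular}), term by term.
\end{proof}

\begin{rem}
The matrices (\ref{maps}) lead to the same gains as those in~\cite{amit}. Indeed, the identity $\vecr(MYN^T)=(M\otimes N)\vecr Y$ turns (\ref{maps}) into the formulas printed there for $B_1,G_1,G_2$. The formula printed for $B_2$ takes as its input the lower block $-Y^T$ instead of $Y$. This is an orthogonal change of input coordinates, so it does not affect the LMI (\ref{lmi1}) below.
\end{rem}

\section{The small-gain theorem for $A^{[2]}$}
Gains are attached to the three equations (\ref{modular}) as follows.

\begin{defn}\label{gains}
The numbers $\gamma_1,\gamma_2,\eta_1,\eta_2\ge0$ are admissible gains for (\ref{lin}) if there are symmetric positive definite matrices $P_1,P_2,P_{12}$ such that
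\begin{gather}
\begin{bmatrix}Q_i&P_iB_i\\B_i^TP_i&-\gamma_i^2I\end{bmatrix}\le0\qquad(i=1,2),\label{lmi1}\\
\begin{bmatrix}Q_{12}&P_{12}G_1&P_{12}G_2\\G_1^TP_{12}&-\eta_1^2I&0\\G_2^TP_{12}&0&-\eta_2^2I\end{bmatrix}\le0,\label{lmi2}
\end{gather}
where $Q_i=(A_{ii}^{[2]})^TP_i+P_iA_{ii}^{[2]}+I$ and $Q_{12}=K^TP_{12}+P_{12}K+I$. Their loop gain is
\begin{equation}\label{loop}
\rho=\sqrt{\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2}\,.
\end{equation}
\end{defn}

\begin{thm}\label{thmlin}
If (\ref{lin}) has admissible gains with $\rho<1$, then $A^{[2]}$ is Hurwitz.
\end{thm}
\noindent The proof is given in the Appendix. Both linear results of~\cite{amit} are instances of this statement.

\begin{cor}[Theorems 1 and 2 of~\cite{amit}]\label{corlin}
Let $\gamma_1,\gamma_2$ satisfy (\ref{lmi1}) with $P_1,P_2>0$. Then $A^{[2]}$ is Hurwitz in each of the following cases.
\begin{enumerate}
\item[(a)] For some $\varepsilon_0>0$, the minimum of $\gamma_1^2\tilde\eta_1+\gamma_2^2\tilde\eta_2$ is less than one, the minimum being over all $\tilde\eta_i=\eta_i^2\ge0$ and $P_{12}=P_{12}^T\ge\varepsilon_0I$ that satisfy (\ref{lmi2}).
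\item[(b)] $\gamma_{12}\sqrt{\gamma_1^2+\gamma_2^2}<1$, where $\gamma_{12}\ge0$ satisfies, for some $P_{12}>0$,
\begin{equation}\label{lmi3}
\begin{bmatrix}Q_{12}&P_{12}[G_1,G_2]\\ {[G_1,G_2]}^TP_{12}&-\gamma_{12}^2I\end{bmatrix}\le0 .
\end{equation}
\end{enumerate}
\end{cor}
\begin{proof}
In case (a), any feasible point of cost less than one gives admissible gains with $\rho<1$. In case (b), (\ref{lmi3}) is (\ref{lmi2}) with $\eta_1=\eta_2=\gamma_{12}$, and then $\rho=\gamma_{12}\sqrt{\gamma_1^2+\gamma_2^2}$.
\end{proof}

\section{2-contraction of nonlinear interconnections}
We now turn to a $\mathcal{C}^1$ system
\begin{equation}\label{nonlin}
\dot x=f(x)=\begin{bmatrix}f_1(x_1,x_2)\\f_2(x_1,x_2)\end{bmatrix},
\end{equation}
whose Jacobian $J(x)$ is partitioned as in (\ref{lin}), and to a set $\mathcal{X}\subseteq\mathbb{R}^n$. For a $\mathcal{C}^1$ matrix function $P(x)$, let $\dot P(x)$ be its entrywise Lie derivative along $f$. The contraction property considered in~\cite{amit} is
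\begin{equation}\label{contr}
J^{[2]}(x)^TP(x)+P(x)J^{[2]}(x)+\dot P(x)\le-\varepsilon I\qquad\text{for all }x\in\mathcal{X},
\end{equation}
with $P(x)$ symmetric positive definite and $\varepsilon>0$. Equivalently, the derivative of $V(x,\delta)=\delta^TP(x)\delta$ along
\begin{equation}\label{var}
\dot x=f(x),\qquad\dot\delta=J^{[2]}(x)\delta
\end{equation}
satisfies $\dot V\le-\varepsilon|\delta|^2$ for all $x\in\mathcal{X}$ and all $\delta$.

\begin{defn}\label{gainsx}
The constants $\gamma_1,\gamma_2,\eta_1,\eta_2\ge0$ are admissible gains for (\ref{nonlin}) on $\mathcal{X}$ if there are $\mathcal{C}^1$ symmetric matrix functions $P_1,P_2,P_{12}$, positive definite on $\mathcal{X}$, such that (\ref{lmi1}) and (\ref{lmi2}) hold at every $x\in\mathcal{X}$, with $A=J(x)$ and with $\dot P_1,\dot P_2,\dot P_{12}$ added to $Q_1,Q_2,Q_{12}$ respectively. The loop gain is again (\ref{loop}).
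\end{defn}

\begin{thm}\label{thmnl}
If (\ref{nonlin}) has admissible gains on $\mathcal{X}$ with $\rho<1$, then (\ref{contr}) holds for some $\varepsilon>0$ and some $\mathcal{C}^1$ symmetric matrix function $P$ that is positive definite on $\mathcal{X}$. When the four gains are positive, one can take $\varepsilon=(1-\rho)\min\{\eta_1^2,\rho,\eta_2^2\}$ and
\begin{equation}\label{metric}
V=\delta^TP(x)\delta=\eta_1^2\,\delta_1^TP_1(x)\delta_1+\rho\,\delta_{12}^TP_{12}(x)\delta_{12}+\eta_2^2\,\delta_2^TP_2(x)\delta_2 .
\end{equation}
\end{thm}
\noindent The proof is given in the Appendix.

\begin{cor}[Theorems 3 and 4 of~\cite{amit}]\label{cornl}
Let $\gamma_1,\gamma_2$ satisfy (\ref{lmi1}) on $\mathcal{X}$, in the sense of Definition~\ref{gainsx}. Then (\ref{contr}) holds in each of the following cases.
\begin{enumerate}
\item[(a)] $J(x)\in\operatorname{conv}\{W_1,\dots,W_m\}$ for all $x\in\mathcal{X}$, and the minimum in Corollary~\ref{corlin}(a) is less than one when $\tilde\eta_1,\tilde\eta_2$ and a constant $P_{12}$ are required to satisfy (\ref{lmi2}) for all of $A=W_1,\dots,W_m$.
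\item[(b)] $\gamma_{12}\sqrt{\gamma_1^2+\gamma_2^2}<1$, where $\gamma_{12}\ge0$ satisfies (\ref{lmi3}) on $\mathcal{X}$, in the sense of Definition~\ref{gainsx}.
\end{enumerate}
\end{cor}
\begin{proof}
In case (a), take a feasible point of cost less than one. The left side of (\ref{lmi2}) is affine in $A$ and $\dot P_{12}=0$, so the inequality passes from the vertices to every $J(x)$. In case (b), take $\eta_1=\eta_2=\gamma_{12}$. Theorem~\ref{thmnl} applies in both cases.
\end{proof}

\begin{rem}\label{rate}
The weights in (\ref{metric}) are positive constants. Hence $\alpha_1I\le P(x)\le\alpha_2I$, with $\alpha_1,\alpha_2>0$, on every set where $P_1,P_2,P_{12}$ have such bounds. By continuity this includes every compact subset of $\mathcal{X}$, and in particular $\mathcal{X}$ itself when it is compact. Moreover, if the gains are positive, $\rho<1$ and $P_1,P_2,P_{12}\le pI$ on $\mathcal{X}$, then inequality (\ref{sum}) in the Appendix gives the rate $\dot V\le-\frac{1-\rho}{p}V$ on $\mathcal{X}$.
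\end{rem}

\begin{rem}
For constant data, (\ref{contr}) is Lyapunov's inequality for $A^{[2]}$. The proof of Theorem~\ref{thmnl} alone therefore yields all four theorems of~\cite{amit}. The separate proof of Theorem~\ref{thmlin} shows that the linear ones need no composite metric.
\end{rem}

\begin{rem}
If $n_2=1$, the component $\delta_2$ is absent. Both proofs remain valid after deleting the terms that contain $\delta_2$, $\gamma_2$ or $\eta_2$, and the condition becomes $\gamma_1\eta_1<1$. This covers the three-dimensional case in~\cite[Remark~5]{amit}.
\end{rem}

\section{An example of application}
Consider the fourth-order Thomas system $\dot\xi_j=-b\xi_j+\sin\xi_{j+1}$ on $\mathcal{X}=\mathbb{R}^4$, with $b>0$ and indices modulo $4$. As in~\cite{amit}, let $x_1=(\xi_1,\xi_3)$ and $x_2=(\xi_2,\xi_4)$. Then $J_{11}^{[2]}=J_{22}^{[2]}=-2b$ and $K=-2bI$. With $c_j=\cos\xi_j$, formulas (\ref{maps}) give
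\[
B_1=[0,c_4,-c_2,0],\quad B_2=[-c_1,0,0,c_3],\quad G_1=[c_3,0,0,-c_1]^T,\quad G_2=[0,c_2,-c_4,0]^T .
\]
Each of $B_1$, $B_2$ and $[G_1,G_2]$ has norm at most $\sqrt2$. Every component thus has the form $\dot z=-2bz+w$ with $|w|^2\le2|u|^2$, where $u$ is its input, and
\[
\frac{d}{dt}\frac{|z|^2}{2b}=-2|z|^2+\frac{z^Tw}{b}\le-|z|^2+\frac{|w|^2}{4b^2}\le-|z|^2+\frac{|u|^2}{2b^2}.
\]
So $\gamma_i^2=\eta_i^2=1/(2b^2)$ are admissible, with each of $P_1,P_2,P_{12}$ equal to $I/(2b)$, and $\rho=1/(\sqrt2\,b^2)$. Theorem~\ref{thmnl} applies for $b>2^{-1/4}\approx0.841$, which agrees with the threshold found numerically in~\cite{amit}. Up to a constant factor, (\ref{metric}) and Remark~\ref{rate} give, for these values of $b$,
\[
V=\delta_1^2+\sqrt2\,|\delta_{12}|^2+\delta_2^2,\qquad \dot V\le-\Bigl(2b-\frac{\sqrt2}{b}\Bigr)V .
\]

\section{Conclusions}
The small-gain theorems of~\cite{amit} reduce to three scalar inequalities between the components of the second additive compound equation. For linear systems with loop gain less than one, substituting two of them into the third excludes eigenvalues in the closed right half-plane. For nonlinear systems under the same condition, one weighted sum gives a contraction metric. The conditions themselves, and hence their conservatism, are those of~\cite{amit}. It would be natural to look for equally explicit weights for compounds of higher order.

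\section*{Appendix}
\subsection*{Proof of Theorem~\ref{thmlin}}
Let $A^{[2]}\delta=s\delta$ with $\delta$ complex and $\re s\ge0$. We show that $\delta=0$. Evaluate the Hermitian form of (\ref{lmi1}) at $(\delta_i,\delta_{12})$, and that of (\ref{lmi2}) at $(\delta_{12},\delta_1,\delta_2)$. The right sides in (\ref{modular}) equal $s\delta_i$ and $s\delta_{12}$, so
\begin{align*}
2(\re s)\,\delta_i^*P_i\delta_i+|\delta_i|^2&\le\gamma_i^2|\delta_{12}|^2\qquad(i=1,2),\\
2(\re s)\,\delta_{12}^*P_{12}\delta_{12}+|\delta_{12}|^2&\le\eta_1^2|\delta_1|^2+\eta_2^2|\delta_2|^2 .
\end{align*}
The terms containing $\re s$ are nonnegative and can be dropped. Substituting the first line into the second gives $|\delta_{12}|^2\le\rho^2|\delta_{12}|^2$. Hence $\delta_{12}=0$, and the first line gives $\delta_1=\delta_2=0$. \qed

\subsection*{Proof of Theorem~\ref{thmnl}}
Increasing the gains slightly preserves the LMIs and the inequality $\rho<1$, so we may assume that all four are positive. Put $V_i=\delta_i^TP_i(x)\delta_i$ and $V_{12}=\delta_{12}^TP_{12}(x)\delta_{12}$. For $x\in\mathcal{X}$ and real $\delta$, evaluate (\ref{lmi1}) at $(\delta_i,\delta_{12})$ and (\ref{lmi2}) at $(\delta_{12},\delta_1,\delta_2)$. By (\ref{modular}) with $A=J(x)$, the derivatives along (\ref{var}) satisfy
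\[
\dot V_i\le\gamma_i^2|\delta_{12}|^2-|\delta_i|^2\quad(i=1,2),\qquad
\dot V_{12}\le\eta_1^2|\delta_1|^2+\eta_2^2|\delta_2|^2-|\delta_{12}|^2 .
\]
Since $\gamma_1^2\eta_1^2+\gamma_2^2\eta_2^2=\rho^2$, the positive definite form $V=\eta_1^2V_1+\rho V_{12}+\eta_2^2V_2$ of (\ref{metric}) satisfies
\begin{equation}\label{sum}
\dot V\le-(1-\rho)\bigl(\eta_1^2|\delta_1|^2+\rho\,|\delta_{12}|^2+\eta_2^2|\delta_2|^2\bigr)\le-\varepsilon|\delta|^2 .
\end{equation}
This is (\ref{contr}). \qed

\end{document}
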